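# THE MODES OF THE ESTIMATED STRUCTURAL INTENSITY: SHARP EXPONENTS AND SPURIOUS LANDMARKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot (2005) proposed to locate the singularities of a noisy signal by the modes of the structural intensity of its thresholded wavelet maxima, and left their convergence open. We settle this question in the white noise model with known noise level, for B-spline wavelets of order $q$ with $r\le q-4$ vanishing moments. The singularity has order $\alpha<\rho$, where $\rho<r$ is the tuning parameter of the method. Every cusp of non-integer order produces polynomially many false modes, even after bagging with a fixed number of replicates. We determine the worst-case error exponent of the highest mode over Bigot's classes of signals, when their envelope constant is large enough. Without weights, this exponent is no better than that of the farthest false mode. With Bigot's weights, it equals the minimax exponent $1/(2\alpha+1)$ if and only if $\alpha<r-(r+1/2)/q$, and it drops discontinuously at that value. The main tool is a bound on all moments of the number of critical points of a noisy wavelet transform.

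**Mathematics Subject Classification.** 62G05, 62G20, 60G15, 65T60.

## 1. Introduction

Methods that align curves by their landmarks need an estimated list of landmarks for each curve. The list should have the right length, and its entries should be accurate. When the landmarks are singularities, a natural source for this list is the set of modulus maxima of the continuous wavelet transform, which accumulate at singular points as the scale decreases (Mallat and Hwang [11]). Bigot [3] turned this observation into a statistical procedure. One keeps the empirical maxima that exceed a threshold, smooths their positions across scales into a *structural intensity*, and reports the modes of this function. The intensity has a non-weighted and a weighted version.

The theory in [3] concerns a different estimator, namely the position of the largest coefficient at a single scale. Its rate is given there as $n^{-\epsilon/(2\alpha+1)}$, up to an arbitrarily small power of $n$. Here $\epsilon=(r-\rho)/(r-\alpha)<1$, and $\rho\in\,]\alpha,r[$ fixes the coarsest scale. The behaviour of the modes themselves is posed as an open problem in Remark 1 and Section 5 of [3], and we know of no published answer.

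Other estimators of jumps and cusps have been analysed by Wang [16], by Raimondo [13], who obtained the minimax rate $n^{-1/(2\alpha+1)}$ for sharp cusps, and by Goldenshluger *et al.* [10]. Schwartzman *et al.* [14] and Cheng and Schwartzman [5] control false detections among thresholded local maxima at one scale, for peaks that are compactly supported after smoothing. Spurious modes of kernel estimators are studied by Mammen *et al.* [12], and across bandwidths by Chaudhuri and Marron [4]. The structural intensity raises a further difficulty: its height depends on the *number* of maxima, and this number depends on both the noise and the signal.

In this paper we find the exponents $e$ for which the worst-case errors are $n^{-e+o(1)}$. Put
$$e_*=\frac1{2\alpha+1},\qquad e_0=\frac{r-\rho}{(r-\alpha)(2\rho+1)}<e_*.$$
For B-spline wavelets of order $q\ge r+4$, over the classes of Section 3.2 with a large enough envelope constant, the answer is as follows.

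| Estimator | Exponent |
|---|---|
| Farthest mode of either intensity | $e_0$ |
| Highest mode, non-weighted | $e_0$ |
| Highest mode, weighted, $\alpha<r-(r+1/2)/q$ | $e_*$ (minimax) |
| Highest mode, weighted, $\alpha\ge r-(r+1/2)/q$ | $(1-1/q)\,e_*+e_0/q$ |

In the third case we also obtain the exact logarithmic factor, provided that the lower bound on the wavelet maxima of the signal has no logarithmic loss. The first line is already attained by the plain cusp $|x-x_0|^\alpha$ with non-integer $\alpha$, for which the number of modes tends to infinity.

Section 2 introduces the wavelets and states the counting inequality on which the rates rest. Section 3 contains the statistical results, including a consistent rule for several singularities. Section 4 applies them to a test signal of [3], and Section 5 lists what remains open. All proofs are in the appendix.

## 2. Wavelets and critical points

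### 2.1. The continuous B-spline wavelet transform

Fix integers $r\ge1$ and $q\ge r+4$. Let $\theta$ be $\theta_0$ times the $q$-fold convolution of the indicator of $[-1/2,1/2]$. It is even, positive on $]-C,C[$ with $C=q/2$, and zero elsewhere. The constant $\theta_0=\int\theta$ is chosen so that $\psi=(-1)^r\theta^{(r)}$ has unit $L^2$ norm. The condition on $q$ says that $\psi$ is $C^2$, as required in [3]. Set
$$W_sf(x)=s^{-1/2}\int f(u)\,\psi\Big(\frac{u-x}{s}\Big)du .$$
When $f$ is $C^r$ on $[x-Cs,x+Cs]$,
$$W_sf(x)=s^{r+1/2}\int f^{(r)}(x+sv)\,\theta(v)\,dv. \tag{2.1}$$
For a two-sided Brownian motion $B$, the field $W_sB$ is defined by replacing $f(u)du$ with $B(du)$. It has unit variance, and $(t,z)\mapsto W_{ts}B(x+sz)$ has the same law for all $x$ and all $s>0$.

### 2.2. Number of critical points under a large drift

Put $k=q-r-1$, $Z(z)=\partial_zW_1B(z)$ and $\zeta(z)=\min(z,1-z)$. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable.

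**Proposition 2.1.** *Let $g\in C^k(]0,1[)$ be deterministic, let $N$ be the number of zeros of $g+Z$ in $]0,1[$, and let $\ell\ge1$ be an integer.*

*(i) If $g$ is $C^{k+j}$ and $|g^{(k+j)}|\le A\zeta^{-j}$ for some $j\ge1$ and $A\ge1$, then $\|N\|_\ell\le KA^{1/(k+j)}$.*

*(ii) If $g^{(k)}$ changes sign at most $P$ times, then $\|N\|_\ell\le K(1+P)$.*

*The constant $K$ depends only on $q,r,j,\ell$.*

General moment theorems such as those of Gass and Stecconi [9] require more derivatives for higher moments, whereas $Z$ is only $C^{k-1}$. We use instead local nondeterminism, an idea due to Berman [2] and applied to zeros by Cuzick [7]. What we need beyond finiteness is the dependence on the drift. The exponent in (i) is of the kind found in Yomdin's quantitative Sard theorem [17].

## 3. Modes of the structural intensity of a noisy signal

### 3.1. The model and the estimators

As in [3], the signal $f$ vanishes outside $[0,1]$ and we observe
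$$W_sY=W_sf+\tau W_sB,\qquad \tau=\sigma/\sqrt n,$$
with $\sigma$ known. Fix $\delta>1$ and $0<\rho<r$, and set
$$\lambda_n=\delta\tau\sqrt{2\log(n\log n)},\qquad s_\rho=\tau^{1/(\rho+1/2)}.$$
Let $\mathcal M_s$ be the set of local maxima $m\in[0,1]$ of $|W_sY|$ with $|W_sY(m)|\ge\lambda_n$. The estimated structural intensities are
$$\hat G_p(x)=\int_{1/n}^{s_\rho}\sum_{m\in\mathcal M_s}\Big(\frac{|W_sY(m)|}{s^{r+1/2}}\Big)^{p}\,\theta\Big(\frac{x-m}{s}\Big)\frac{ds}{s},\qquad p=0,1. \tag{3.1}$$
Thus $\hat G_0$ is the non-weighted intensity of [3, (3.6)]. The function $\hat G_1$ is the weighted intensity of [3, Sect. 4.1], with the weight taken in modulus so that it can be normalized to a density. Formula (3.1) does not require the maxima to be linked into lines.

A *mode* is a local maximum at which $\hat G_p>0$. An *island* is a connected component of $\{\hat G_p>0\}$. The islands do not depend on $p$, and each contains a mode. We denote by $\hat x^{(p)}$ any global maximizer of $\hat G_p$.

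The *bagged* intensity [3, Sect. 4.2] is built from $M$ copies of the data, each perturbed by an independent white noise of level $\sigma_*/\sqrt n$. For each copy we compute (3.1) with the total variance $\sigma^2+\sigma_*^2$ in place of $\sigma^2$. The results, normalized or not, are then averaged.

### 3.2. The class of signals

Let $0\le\alpha<\rho$, $\beta=r-\alpha$, $\gamma\le0$, $B_1,B_2>0$ and $0<s_0\le1/(4q)$. The class $\mathcal F$ consists of the signals that satisfy the following conditions for some $x_0\in[s_0,1-s_0]$.

**Assumption 3.1.** *For some polynomial $P$ of degree at most $\alpha$ and all $x$, $|f(x)-P(x)|\le B_2|x-x_0|^\alpha$.*

**Assumption 3.2.** *There is a continuous line $m(s)$, $0<s\le s_0$, of local maxima of $|W_sf|$ such that $|m(s)-x_0|\le Cs$ and $|W_sf(m(s))|\ge B_1s^{\alpha+1/2}|\log s|^\gamma$.*

**Assumption 3.3.** *The function $f$ is $C^r$ on $\mathbb R\setminus\{x_0\}$, and $|f^{(r)}(x)|\le B_2|x-x_0|^{-\beta}$.*

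These are the conditions of [3, Sect. 3.2], with fixed constants and with the Lipschitz exponent attained. Our upper bounds use Assumption 3.2 only through its consequence
$$\max_{x\in[0,1]}|W_sf(x)|\ge B_1s^{\alpha+1/2}|\log s|^\gamma\quad\text{for all small }s. \tag{3.2}$$

We call $f$ a *cusp signal* of order $\alpha$ if $\alpha$ is not an integer, $f$ is $C^\infty$ on $\mathbb R\setminus\{x_0\}$ for some $x_0\in\,]0,1[$, and $f(x)-a_0|x-x_0|^\alpha$ is $C^\infty$ near $x_0$ for some $a_0\ne0$. Such a signal satisfies Assumptions 3.1 and 3.3. By (2.1) at $x=x_0+2Cs$, it also satisfies (3.2) with $\gamma=0$. All our upper bounds therefore apply to it.

From now on, $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line.

### 3.3. The set of all modes

Define
$$d_n=\big(s_\rho^{\,r+1/2}/\lambda_n\big)^{1/\beta}\asymp n^{-e_0}(\log n)^{-1/(2\beta)}.$$
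Since $e_0<1/(2\rho+1)$, the ratio $d_n/s_\rho$ grows polynomially.

**Proposition 3.1.** *The following hold with probability tending to one.*

*(i) Uniformly over $\mathcal F$, the number of islands is between $1$ and $Kd_n/s_\rho$, and all of them lie within $Kd_n$ of $x_0$.*

*(ii) For every cusp signal of order $\alpha<\rho$, at least $c\,d_n/s_\rho$ islands lie at distance more than $c\,d_n$ from $x_0$.*

*Both statements remain true for the bagged intensity, for any fixed $M$ and $\sigma_*$.*

For a cusp signal, the set of modes therefore converges to $\{x_0\}$ in Hausdorff distance at exactly the rate $d_n$, while its cardinality diverges. The false modes come from the flanks of the cusp. There the wavelet transform of the signal is high enough to pass the threshold, but its slope is too small to stop the noise from creating maxima.

### 3.4. The highest mode

Let $s_*=\lambda_n^{1/(\alpha+1/2)}\asymp(\log n/n)^{e_*}$ and $\Delta=q(r-\alpha)-r-\tfrac12$. Define
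$$\varphi_n=\begin{cases}s_*(\lambda_n/\tau)^{1/\Delta}\asymp(\log n/n)^{e_*}(\log n)^{1/(2\Delta)}&\text{if }\Delta>0,\\[2pt] s_*^{\,1-1/q}\,s_\rho^{\,\epsilon/q}&\text{if }\Delta\le0.\end{cases}$$

**Proposition 3.2.** *Uniformly over $\mathcal F$, we have $|\hat x^{(0)}-x_0|=O_P(d_n)$, and $|\hat x^{(1)}-x_0|=O_P(n^\eta\varphi_n)$ for every $\eta>0$. If $\gamma=0$ and $\Delta>0$, then $|\hat x^{(1)}-x_0|=O_P(\varphi_n)$.*

**Proposition 3.3.** *Suppose that $B_2$ is large enough, given the other parameters. For every $\eta>0$ and all large $n$,*
$$\sup_{f\in\mathcal F}P\big(|\hat x^{(1)}-x_0|\ge\varphi_n/8\big)\ge\tfrac12,\qquad \sup_{f\in\mathcal F}P\big(|\hat x^{(0)}-x_0|\ge n^{-\eta}d_n/8\big)\ge\tfrac12. \tag{3.3}$$
*Each inequality also holds for one fixed signal in $\mathcal F$ along a subsequence of $n$. Moreover, every estimator $\tilde x$ satisfies $\sup_{\mathcal F}P(|\tilde x-x_0|\ge c\,n^{-e_*})\ge c$ for large $n$.*

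These two propositions and Proposition 3.1 prove the table of Section 1. At $\Delta=0$ the exponent of $\varphi_n$ is $1/(2\rho+1)<e_*$, so the transition is discontinuous. The last assertion of Proposition 3.3 is the analogue for $\mathcal F$ of Raimondo's lower bound [13], and is included only as a benchmark.

**Remark 1.** The proofs make the following picture precise. If $f^{(r)}$ oscillates $N$ times across the width of a wavelet, the slope of this oscillation in the transform is damped by $N^{1-q}$. A signal-to-noise ratio $A$ can therefore sustain about $A^{1/(q-1)}$ maxima. At scale $s$ and at a comparable distance from $x_0$, each maximum has weight about $s^{-\beta}$, and $A$ is about $s^{\alpha+1/2}/\tau$. The total weight is proportional to $s^{-\Delta/(q-1)}$, so fine scales dominate exactly when $\Delta>0$.

### 3.5. Several singularities

In [3, Sect. 4.1], a mode is discarded when its excess mass, in the sense of Fisher and Marron [8], is below a fixed fraction $m_0$ of the total. This mass is at most that of the island containing the mode. The next result shows that a fixed $m_0$ eventually discards true singularities, and it provides a replacement.

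**Proposition 3.4.** *Let $\rho\le r-1$ and $f=f_1+\dots+f_J$. Suppose that each $f_i$ is a cusp signal or belongs to a class $\mathcal F$, with order $\alpha_i<\rho$, and that the singular points $x_i$ are distinct.*

*(i) If all the $f_i$ are cusp signals and $U_i$ is a small fixed neighbourhood of $x_i$, then*
$$\int_{U_i}\hat G_1=n^{(r-1-\alpha_i)/(2\alpha_i+1)+o_P(1)}.$$
*Hence the fraction of the total mass in $U_i$ tends to zero in probability whenever $\alpha_i>\min_j\alpha_j$.*

*(ii) Cut $\{\hat G_1>0\}$ at every gap longer than $1/\log n$, and keep a highest mode in each part. With probability tending to one, this gives exactly $J$ points $\hat x_i$. Suitably numbered, they satisfy $|\hat x_i-x_i|=O_P(n^{-1/(2\alpha_i+1)+\eta})$ for every $\eta>0$.*

## 4. An example and the choice of the hyperparameters

### 4.1. A signal with three cusps

The first test signal of [3] has cusps of orders $4/5$, $2/5$ and $3/5$, and is analysed with $r=2$. Take the recommended value $\rho=r-1=1$. As in the proof of Proposition 3.4, our results apply near each cusp separately.

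Near the cusp of order $2/5$, the number of islands is of order $n^{1/8}(\log n)^{-5/16}$. They extend to a distance of order $n^{-5/24}(\log n)^{-5/16}$. The highest weighted mode is much closer, within $n^{-5/9+o(1)}$ of the cusp. The masses near the three cusps grow with exponents $1/13$, $1/3$ and $2/11$, so a fixed $m_0$ eventually removes the first and the third.

These effects set in slowly. At the sample size $n=512$ used in [3], the factor $n^{1/8}(\log n)^{-5/16}$ is about $1.2$, so there is no conflict with the simulations reported there.

### 4.2. Choice of the hyperparameters

- **Threshold and bagging.** No fixed choice of $\delta$, $M$ or $\sigma_*$ changes the order of the number of false islands.
- **Weights.** For the highest mode, they improve the worst-case exponent for every $\alpha<\rho$.
- **Order of the spline.** The highest weighted mode has the minimax exponent for all $\alpha<\rho$ if and only if $q(r-\rho)\ge r+1/2$. This is automatic for $\rho=r-1$, but forces $q$ to be large when $\rho$ is close to $r$.

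## 5. Some related problems

The upper and lower bounds match up to constants for the islands of a cusp signal, and for $\hat x^{(1)}$ when $\gamma=0$ and $\Delta>0$. In the other cases of Section 3.4 we have identified the exponent but not the factors of smaller order. We have not treated bagging with $M\to\infty$, an estimated noise level, or sampled data. Our proof of Proposition 2.1 uses the exact smoothness of the spline, and we do not know what replaces the condition $\Delta>0$ for a general wavelet.

## Appendix

### Proof of Proposition 2.1

Write $V=g+Z$ and $H=k-1/2>1$. Since $\psi^{(k)}$ is a step function, $Z$ is $C^{k-1}$, and $Z^{(k-1)}$ is a finite linear combination of translates of $B$.

*Step 1: time spent near zero.* Let $T(y)$ be the Lebesgue measure of $\{z\in\,]0,1[\,:|V(z)|\le y\}$. On $[C-1,C]$, $\psi'(u)$ is a nonzero multiple of $(C-u)^{k-1}$. The variables $Z(z')$, $z'\le z-h$, do not involve the increments of $B$ on $[z+C-h,z+C]$. For $h\le1$, the conditional variance of $Z(z)$ given these variables is therefore at least $\int_{C-h}^C\psi'^2=ch^{2H}$. Conditioning successively along $z_1<\dots<z_\ell$ gives
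$$E\,T(y)^\ell\le \ell!\,Ky\Big(\int_0^1\min(1,Kyh^{-H})\,dh\Big)^{\ell-1}\le Ky^{1+(\ell-1)/H}.$$
Thus, uniformly in $g$,
$$\|T(y)\|_\ell\le Ky^{b},\qquad b=\frac1H+\frac{1-1/H}{\ell}>\frac1H. \tag{A.1}$$

*Step 2: a partition.* We split $]0,1[$ into intervals, each lying on one side of $1/2$, on each of which
$$\varsigma\,g^{(k)}\ge-K\omega^k\zeta^{-1/8}\quad\text{for a fixed sign }\varsigma. \tag{A.2}$$
In case (ii) this is possible with $\omega=1$ and at most $P+2$ pieces.

In case (i) take $\omega=\lceil A^{1/(k+j)}\rceil$. By symmetry, consider only $]0,1/2]$. Put $z_i=\frac12(i/\omega)^{8j}$ for $0\le i\le\omega$. Let $P_i$ be the Taylor polynomial of $g^{(k)}$ at $z_i$ of degree $j-1$. On $]z_{i-1},z_i]$ with $i\ge2$,
$$|g^{(k)}-P_i|\le A\Big(\frac{z_i-z_{i-1}}{z_{i-1}}\Big)^j\le KAi^{-j}\le K\omega^kz^{-1/8}.$$
On $]0,z_1]$, the integral form of the remainder gives
$$|g^{(k)}-P_1|\le A\log(z_1/z)\le8A(z_1/z)^{1/8}\le8\omega^kz^{-1/8}.$$
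Subdividing at the sign changes of the $P_i$ yields (A.2) with at most $K\omega$ pieces.

*Step 3: many zeros force flat intervals.* For an interval $I$, let
$$\mu(I)=K\omega^k\int_I\zeta^{-1/8}+\operatorname{osc}_IZ^{(k-1)},$$
with $K$ as in (A.2). Call an interval of positive length *flat* if it lies on one side of $1/2$ and $\sup_I|V|\le|I|^{k-1}\mu(I)$.

Take $3k$ zeros of $V$ in one piece, and divide them into three consecutive groups of $k$. By Rolle's theorem, the convex hull of each group contains a zero of each of $V,V',\dots,V^{(k-1)}$. Let $u$ and $v$ be zeros of $V^{(k-1)}$ in the first and third hulls, and put $I=[u,v]$.

For $z\in I$, integrating (A.2) over $[u,z]$ gives $\varsigma V^{(k-1)}(z)\ge-\mu(I)$. Integrating over $[z,v]$ gives $\varsigma V^{(k-1)}(z)\le\mu(I)$. Every lower derivative vanishes somewhere in the middle hull, so $k-1$ integrations show that $I$ is flat. Consequently
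$$N\le3k\,(\text{number of pieces}+\Phi),$$
where $\Phi$ is the supremum of the sizes of families of disjoint flat intervals.

*Step 4: counting flat intervals.* At most $\omega$ intervals of a disjoint family are longer than $1/\omega$. Fix $i\ge0$, put $h=2^{-i}/\omega$, and consider those with length in $]h/2,h]$. At most $4\omega2^{-i}$ of them are contained in $\{\zeta\le4^{-i}\}$. Each of the others satisfies
$$\int_I\zeta^{-1/8}\le\tfrac87\,|I|\,(\max_I\zeta)^{-1/8}\le2h\,2^{i/4}.$$

Choose $0<\eta<1/2$ with $b(H-\eta)>1$. Let $D_i$ be the event that $Z^{(k-1)}$ oscillates by more than $h^{1/2-\eta}$ on some subinterval of $[0,1]$ of length $h$. The Brownian maximal inequality gives $P(D_i)\le Kh^{-1}\exp(-ch^{-2\eta})\le Kh^{2\ell}$. Outside $D_i$, on the remaining intervals,
$$|V|\le K2^{-i(k-1/4)}+h^{H-\eta}\le K2^{-i(H-\eta)}.$$
The number of intervals at level $i$ is therefore at most
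$$4\omega2^{-i}+\frac2h\,T\big(K2^{-i(H-\eta)}\big)+\frac2h\,\mathbf 1_{D_i}.$$
By (A.1), the $L^\ell$ norm of this expression is at most $K\omega\big(2^{-i}+2^{-i(b(H-\eta)-1)}\big)$. Summing over $i$ gives $\|\Phi\|_\ell\le K\omega$, which proves both parts. $\square$

### Three lemmas

In the rest of the appendix we translate the axis so that $x_0=0$, and we take $n$ large. We say that a point is *observed* if it lies in the translate of $[0,1]$. Using Assumption 3.1 and the vanishing moments when $|x|\le2Cs$, and (2.1) otherwise, we obtain
$$|W_sf(x)|\le Ks^{r+1/2}(s+|x|)^{-\beta}. \tag{A.3}$$

**Lemma 1.** *Let $\delta'=(1+1/\delta)/2<1$. Let $\Omega_n$ be the event that $\tau|W_sB(x)|\le\delta'\lambda_n$ for all observed $x$ and all $s\in[1/n,1]$. Then $P(\Omega_n)\to1$. On $\Omega_n$, every such pair with $|W_sY(x)|\ge\lambda_n$ satisfies*
$$\lambda_n\le|W_sY(x)|\le\frac{|W_sf(x)|}{1-\delta'}\le Ks^{r+1/2}(s+|x|)^{-\beta}. \tag{A.4}$$
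*In particular $s\ge cs_*$, and $|x|\le Kd_n$ if $s\le s_\rho$.*

*Proof.* Cover the range of $(s,x)$ by $O(n)$ boxes of the form $[a,2a]\times[y,y+a]$. On every box the field is continuous, has unit variance, and has the same law after rescaling. By the Borell–TIS inequality [1, Th. 2.1.1], its supremum in modulus on a box exceeds $K+u$ with probability at most $2e^{-u^2/2}$. Since $\delta\delta'>1$, a union bound proves the first claim. The rest follows from the triangle inequality and (A.3). $\square$

For $i\in\mathbb Z$, let $N_{s,i}$ be the number of critical points of $W_sY$ within $2Cs$ of $is$. Put $u_{s,i}=s(1+|i|)$ and $A_{s,i}=\tau^{-1}s^{r+1/2}u_{s,i}^{-\beta}$.

**Lemma 2.** *Under Assumption 3.3, with $K$ depending only on $q,r,\ell$,*
$$\|N_{s,i}\|_\ell\le K(1+B_2A_{s,i})^{1/(q-1)}. \tag{A.5}$$
*For a cusp signal and any $\eta>0$, we have $\|N_{s,i}\|_\ell=O(n^\eta)$ uniformly in $i$ and $s\le1$.*

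*Proof.* Consider the cell $\{s(i+C+z):0<z<1\}$. The critical points in it are the zeros of $g+Z$, where $Z$ has the law described in Section 2.2 and $g(z)=\tau^{-1}\partial_z[W_sf(s(i+C+z))]$. Since $\theta^{(q)}$ is a combination of Dirac masses at the knots,
$$g^{(k)}(z)=\pm\,\theta_0\tau^{-1}s^{1/2}\sum_{l=0}^q(-1)^l\binom ql f\big(s(z+i+l)\big). \tag{A.6}$$
We have $|z+i+l|\ge c(1+|i|)\zeta(z)$ and $\beta\le r$. Hence $|g^{(k+r)}|\le KB_2A_{s,i}\zeta^{-r}$. Apply Proposition 2.1(i) with $j=r$, so that $k+j=q-1$. The window defining $N_{s,i}$ is covered by a bounded number of neighbouring cells and their endpoints, which proves (A.5).

For a cusp signal, $|f^{(j)}(x)|\le K_j|x|^{\alpha-j}$ for every $j\ge r$. Then $|g^{(k+j)}|\le K_j\tau^{-1}\zeta^{-j}$, and it suffices to take $j$ large. $\square$

By (A.5), $\int_{1/n}^{s_\rho}\#\mathcal M_s\,ds$ is almost surely finite, so $\hat G_p$ is continuous by dominated convergence. Now let $is$ be a grid point nearest to $x$. By (A.4), on $\Omega_n$ the sum over $m$ in (3.1) is at most
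$$K\,u_{s,i}^{-p\beta}\,N_{s,i}\,\mathbf 1\{A_{s,i}\ge1,\ s\ge cs_*,\ |is|\le Kd_n\}. \tag{A.7}$$

**Lemma 3.** *There is a constant $K_0$ such that, on $\Omega_n$,*
$$\int\hat G_1\ge c\,s_*^{1-\beta}(\log n)^{K_0\gamma},\qquad \max\hat G_1\ge c\,s_*^{-\beta}(\log n)^{K_0\gamma}.$$

*Proof.* Write $L=\log n$ and $s_1=K_1s_*L^{-\gamma/(\alpha+1/2)}$. If $K_1$ is large, (3.2) gives $\max|W_sf|\ge2\lambda_n$ for all $s\in[s_1,2s_1]$, and this interval is contained in $[1/n,s_\rho]$. At each of these scales, the maximum of $|W_sY|$ over the observed points exceeds $\lambda_n$. By (A.4) it is attained within $Ks_1L^{-\gamma/\beta}$ of $0$, hence at an interior point, which belongs to $\mathcal M_s$.

These scales contribute to $\hat G_1$ a function with integral at least $\theta_0\int_{s_1}^{2s_1}\lambda_ns^{-r-1/2}ds\ge cs_1^{1-\beta}L^\gamma$. Its support has length at most $Ks_1L^{-\gamma/\beta}$. Both bounds follow. $\square$

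### Proof of Proposition 3.1

(i) We work on $\Omega_n$. Lemma 3 shows that there is an island. Suppose that $\hat G_p(x)>0$. For a set of scales of positive measure, some $m\in\mathcal M_s$ satisfies $|x-m|<Cs$. By (A.4), $|x|\le Kd_n$, and these scales are at least
$$\underline s(x)=c\,s_\rho\,(|x|/d_n)^{\beta/(r+1/2)}.$$
For a subset of these scales of positive measure, $m$ lies on the same side of $x$. Then $\hat G_p>0$ on an interval of length $\underline s(x)$ on that side. So each island $I$ has $|I|\ge\sup_I\underline s$, and therefore $\int_Idx/\underline s(x)\ge1$. Since $\beta<r+1/2$, the number of islands is at most
$$\int_{|x|\le Kd_n}\frac{dx}{\underline s(x)}\le K\frac{d_n}{s_\rho}.$$

(ii) Changing the sign of the data if necessary, we have $f^{(r)}(x)\sim bx^{-\beta}$ as $x\downarrow0$, with $b>0$. Fix $a>0$. By (2.1), uniformly for $x\in[ad_n/2,3ad_n]$ and $s=ts_\rho$ with $0<t\le1$,
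$$W_sf(x)=(1+o(1))\,b\theta_0\,t^{r+1/2}(x/d_n)^{-\beta}\lambda_n,\qquad s_\rho|\partial_xW_sf(x)|\le K\lambda_n\frac{s_\rho}{d_n}=o(\tau).$$
Choose $a$ so small that $W_sf\ge2\lambda_n$ on this interval for $t\ge1/2$. Then choose $t_0\in\,]0,1/2[$ so that $|W_sf|<(1-\delta')\lambda_n$ on it for $t\le t_0$.

Place points $y_j$ in $[ad_n,2ad_n]$ with spacing $10Cs_\rho$. The fields
$$Z_j(t,z)=W_{ts_\rho}B(y_j+s_\rho z),\qquad t_0\le t\le1,\quad|z|\le4C,$$
are independent, and each has the law of $W_tB(z)$. Let $E_j$ be the event that
$$\operatorname{sgn}(z)\,\partial_zZ_j(t,z)\le-1\quad\text{for all } t_0\le t\le1\text{ and }1\le|z|\le4C.$$

The probability of $E_j$ does not depend on $j$ or $n$. To see that it is positive, take a smooth compactly supported $h$ with $h^{(r)}(z)=-z^2$ on $[-5C,5C]$. Then $\partial_zW_th(z)=-2\theta_0t^{r+1/2}z$ on our range. For large $R$, the field $W_tB+RW_th$ therefore satisfies the required inequalities with probability at least $1/2$. By the Cameron–Martin theorem, its law is equivalent to that of $W_tB$. The law of large numbers now shows that at least $cd_n/s_\rho$ of the $E_j$ occur, with probability tending to one.

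On $E_j\cap\Omega_n$, consider the window $|z|\le4C$ around $y_j$.

- For $t\le t_0$, no point of the window passes the threshold.
- For $t\ge t_0$, $W_sY$ has no critical point with $1\le|z|\le4C$, and it has a local maximum with $|z|<1$.
- For $t\ge1/2$, this maximum belongs to $\mathcal M_s$.

As $C>2$, it follows that $\hat G_p(y_j)>0$ and $\hat G_p(y_j\pm3Cs_\rho)=0$. Each such $j$ thus gives a separate island.

For the bagged intensity, the positivity set is the union of the $M$ individual positivity sets, so (i) persists. For (ii), require $E_j$ and $\Omega_n$ for all $M$ replicates. The same shift of the common Brownian motion shows that the joint event replacing $E_j$ has a fixed positive probability. These joint events are still independent in $j$. $\square$

### Proof of Proposition 3.2

The claim on $\hat x^{(0)}$ follows from Proposition 3.1(i). Define
$$Q(d)=\big(\tau^{-1}\min(d,s_\rho)^{r+1/2}\,d^{-q\beta}\big)^{1/(q-1)}.$$
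For $d\le s_\rho$ we have $Q(d)^{q-1}=\tau^{-1}d^{-\Delta}$. If $\Delta>0$, then $\varphi_n/s_\rho\to0$. If $\Delta\le0$, then
$$(\varphi_n/s_\rho)^{q\beta}=(\lambda_n/\tau)\,(s_*/s_\rho)^{\Delta}\to\infty.$$
In both cases substitution gives $Q(\varphi_n)=s_*^{-\beta}$, and $Q(R\varphi_n)\le R^{-c}s_*^{-\beta}$ for $R\ge1$.

Let $d\ge\varphi_n$ and $\ell>\max(q,1/\beta)$. For $|x|\ge d$, the index in (A.7) satisfies $u_{s,i}\ge\max(s,d)$. We bound the maximum over these indices by the $\ell$-th root of the sum of the $\ell$-th powers, and apply (A.5). This gives
$$E\Big[\mathbf 1_{\Omega_n}\sup_{|x|\ge d}\hat G_1\Big]\le K\int_0^{s_\rho}\Big(\frac{s^{r+1/2}}{\tau(s+d)^{q\beta}}\Big)^{\frac1{q-1}}\Big(1+\frac ds\Big)^{\frac1\ell}\frac{ds}s\le KQ(d)\Big(1+\frac d{s_\rho}\Big)^{\frac1\ell}.$$
Indeed, below $\min(d,s_\rho)$ the function integrated against $ds/s$ is comparable to a positive power of $s$. The range $d<s\le s_\rho$ occurs only when $\Delta>0$, and it contributes at most $K\int_d^{s_\rho}Q(s)\,ds/s\le KQ(d)$.

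Lemma 3 and Markov's inequality now yield
$$P\big(|\hat x^{(1)}|\ge R\varphi_n\big)\le P(\Omega_n^c)+KR^{-c}\,(1+R\varphi_n/s_\rho)^{1/\ell}\,(\log n)^{-K_0\gamma},$$
where $c$ does not depend on $\ell$. For the general claim, take $R=n^\eta$ and $\ell$ large. When $\gamma=0$ and $\Delta>0$, take $R$ large and fixed. $\square$

### Proof of Proposition 3.3

The class with $\gamma=0$ is contained in the others, so we take $\gamma=0$. We put the singularity at the middle of the observed interval, which becomes $[-1/2,1/2]$. Constants in this proof depend neither on $B_2$ nor on the parameter $\kappa$ introduced below.

*Step 1: a reference signal with a stable maxima line.* Let $F(x)=\operatorname{sgn}(x)^r|x|^\alpha$ if $\alpha$ is not an integer, and $F(x)=x^\alpha\mathbf 1_{x>0}$ otherwise. Then $W_sF(sv)=s^{\alpha+1/2}\Psi(v)$, where $\Psi=W_1F$ is $C^2$. We claim that some $v_0\in\,]-C,C[$ satisfies
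$$\Psi'(v_0)=0,\qquad\Psi(v_0)\Psi''(v_0)<0.$$

If $\alpha$ is not an integer, the distribution $F^{(r)}$ is nonzero, even and homogeneous of degree $-\beta$. Its Fourier transform is a nonzero multiple of $|\xi|^{\beta-1}$, so
$$\Psi(v)=c'\int_0^\infty\xi^{\beta-1-q}\sin^q(\xi/2)\cos(\xi v)\,d\xi,\qquad c'\ne0.$$
The integral $\int_0^\infty\xi^{-a}\sin^q(\xi/2)\,d\xi$ is positive for $1<a<q+1$. For odd $q$, this is because it is an alternating series with decreasing terms. Hence $v_0=0$ works.

If $\alpha$ is an integer, then $\Psi=\alpha!\,\theta^{(\beta-1)}$, and we take for $v_0$ a maximizer of $|\Psi|$. For $j\le q-2$, the function $\theta^{(j)}$ has exactly $j$ zeros in $]-C,C[$, all of them simple (Curry and Schoenberg [6]). With $j=\beta$ this gives $\Psi''(v_0)\ne0$, and the claim follows.

Let $f_0=b\chi_0F$, where $b\Psi(v_0)=2B_1$ and $\chi_0$ is a smooth cutoff equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/3,1/3]$. There is $\varepsilon_0>0$ such that $f_0+e$ satisfies Assumption 3.2 whenever
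$$\int_{-t}^t|e|\le\varepsilon_0\,t^{\alpha+1}\quad\text{for all }t>0. \tag{A.8}$$
Indeed, (A.8) bounds the $C^2[-C,C]$ norm of $v\mapsto s^{-\alpha-1/2}W_se(sv)$ by $K\varepsilon_0$. For $s\le s_0$, the perturbed profile is thus strictly concave and larger than $B_1$ on a fixed interval around $v_0$. It has a unique maximum there, which is interior and depends continuously on $s$.

*Step 2: the intensities of the reference signal.* Denote by $\hat G_p^0$ the intensities computed from $f_0$ with the same noise. For the cells that matter in (A.7), the function (A.6) is a multiple of
$$z\mapsto\sum_l(-1)^l\binom ql F(z+i+l).$$
For $i\ge0$ or $i\le-q-1$, this is a $q$-th difference on one side of $0$, and it does not change sign. There are finitely many other $i$. For each of them it is either a polynomial, or analytic on $]0,1[$ and of the form (analytic function) $+\,c''\zeta^\alpha$ near each endpoint. It then has finitely many sign changes.

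Proposition 2.1(ii) gives $\|N_{s,i}\|_\ell\le K$. Bounding the maximum in (A.7) as before, with $\ell\beta>1$, we get
$$E\big[\mathbf 1_{\Omega_n}\max\hat G^0_1\big]\le K\int_{cs_*}^\infty s^{-\beta}\frac{ds}s\le Ks_*^{-\beta},\qquad E\big[\mathbf 1_{\Omega_n}\max\hat G_0^0\big]\le K_\ell\,n^{1/\ell}. \tag{A.9}$$

*Step 3: a decoy.* Let $d$ satisfy $s_*\ll d\ll d_n$. Fix $0<\kappa\le1/4$ and $R\ge1$, and set
$$a=\min\Big(\frac{\kappa d}{4C},\frac{s_\rho}2\Big),\qquad \Lambda=\kappa^{-r}d^{-\beta},\qquad \mathcal A=\frac{\Lambda a^{r+1/2}}\tau,\qquad \nu=\frac1a\Big(\frac{\mathcal A}R\Big)^{1/(q-1)}.$$
The condition on $d$ gives $\tau\mathcal A/\lambda_n\to\infty$, and hence $\nu a\to\infty$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $T$ be the Taylor polynomial of $f_0$ at $d$ of degree $r-1$. Define $f=f_0+e$, where
$$e(x)=\chi\Big(\frac{x-d}{\kappa d}\Big)\Big[T(x)-f_0(x)+\Lambda\Big(\frac{(x-d)^r}{r!}+\frac{\sin\nu x}{2\nu^r}\Big)\Big].$$
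The function $e$ is supported in $[d/2,3d/2]$. Since $\nu\kappa d\ge1$, it satisfies $|e^{(j)}|\le K\Lambda(\kappa d)^{r-j}$ for $0\le j\le r$. Consequently
$$|f(x)|\le K|x|^\alpha,\qquad|f^{(r)}(x)|\le K\kappa^{-r}|x|^{-\beta},\qquad\int|e|\le K\kappa d^{\alpha+1}. \tag{A.10}$$
For small $\kappa$, (A.8) holds, and $f\in\mathcal F$ as soon as $B_2\ge K\kappa^{-r}$.

For $s\in[a,2a]$ and $|x-d|\le a$, formula (2.1) gives exactly
$$W_sf(x)=\theta_0\Lambda s^{r+1/2}\Big[1+\frac12\Big(\frac{\sin(\nu s/2)}{\nu s/2}\Big)^q\sin\Big(\nu x+\frac{r\pi}2\Big)\Big].$$
The scales with $|\sin(\nu s/2)|\ge1/2$ fill at least half of $[a,2a]$. At these scales, $\tau^{-1}s\,\partial_xW_sf$ is a sinusoid of frequency $\nu$ whose amplitude is at least $c\mathcal A(\nu a)^{1-q}=cR$.

The supremum of $|s\,\partial_xW_sB|$ over the same range of $(s,x)$ has a law that depends on neither $n$ nor $\kappa$. Fix $R$ so that this supremum is below $cR$ with probability at least $0.9$. On that event, $\partial_xW_sY$ alternates in sign at the extrema of the sinusoid. So $W_sY$ has at least $c\nu a$ local maxima in $[d-a,d+a]$ at each of these scales.

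On $\Omega_n$ these maxima belong to $\mathcal M_s$, and they satisfy $W_sY(m)\ge c\Lambda s^{r+1/2}$, because $\tau\mathcal A/\lambda_n\to\infty$. With probability at least $0.9-o(1)$ we therefore have
$$\hat G_0(d)\ge c\,\mathcal A^{1/(q-1)},\qquad\hat G_1(d)\ge c\,\Lambda\mathcal A^{1/(q-1)}\ge c\,\kappa^{-r+1/(2q-2)}\,Q(d). \tag{A.11}$$

*Step 4: comparison with the true singularity.* For $|x|\le d/8$, the scales $s\le d/(16C)$ do not involve $e$. They contribute at most $\max\hat G^0_p$ to $\hat G_p(x)$.

For $p=0$, take $d=n^{-\eta}d_n$. We may assume that $\eta$ is so small that $d/s_\rho\to\infty$, and then there are no other scales. By (A.11), $\hat G_0(d)\ge n^{\eta\beta/(q-1)}$ for large $n$. By (A.9) with $\ell$ large, $\max\hat G_0^0$ is of smaller order in probability.

For $p=1$, take $d=\varphi_n$, which satisfies $s_*\ll d\ll d_n$. Scales above $d/(16C)$ occur only if $\Delta>0$. At such a scale, the relevant maxima lie within $Ks$ of $0$. By (A.4) and the first bound in (A.10), their weights are at most $Ks^{-\beta}$ on $\Omega_n$. By (A.5) and the second bound in (A.10), their expected number is at most $K(\kappa^{-r}\tau^{-1}s^{\alpha+1/2})^{1/(q-1)}$. Integrating over these scales and adding (A.9), we obtain in all cases
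$$E\Big[\mathbf 1_{\Omega_n}\sup_{|x|\le d/8}\hat G_1\Big]\le K\kappa^{-r/(q-1)}\,Q(d).$$
Since $r>(r+1/2)/(q-1)$, the ratio of the lower bound in (A.11) to this bound tends to infinity as $\kappa\to0$. We fix $\kappa$ small and apply Markov's inequality.

For each $p$, the event
$$\Big\{\hat G_p(d)>\sup_{|x|\le d/8}\hat G_p(x)\Big\} \tag{A.12}$$
thus has probability at least $2/3$ for large $n$. This proves (3.3).

*Step 5: one fixed signal.* Let $e_j$ be the decoy built for a sample size $n_j$, and let $d^{(j)}$ be its location. Take $f=f_0+\sum_je_j$, with $d^{(j+1)}\le d^{(j)}/4$. The supports are disjoint, so the first two bounds in (A.10) persist. For small $\kappa$, (A.8) follows by summing a geometric series. Hence $f\in\mathcal F$.

At sample size $n_j$, the event (A.12) depends only on the signal and the noise within $d^{(j)}+3Cs_\rho$ of $0$. Let $n_j$ grow so fast that this interval misses all earlier decoys, and that the $L^2$ norm of $\sum_{i>j}e_i$ is $o(n_j^{-1/2})$. The later decoys then change the law of the data by $o(1)$ in total variation. So (A.12) has probability at least $1/2$ for large $j$.

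*Step 6: arbitrary estimators.* Let $h=\tau^{1/(\alpha+1/2)}$ and
$$f_1(x)=f_0(x-h)+\big(1-\chi(x/(R'h))\big)\big(f_0(x)-f_0(x-h)\big).$$
The second term vanishes for $|x|\le R'h$. It is bounded by $K|x|^\alpha/R'$, and its $r$-th derivative is bounded by $K|x|^{-\beta}$. For a large constant $R'$, Step 1 shows that $f_1\in\mathcal F$, with singularity at $h$.

The difference $f_1-f_0$ is supported in $[-2R'h,2R'h]$ and is $O(h^\alpha)$. The Kullback–Leibler divergence $\int(f_1-f_0)^2/(2\tau^2)$ is therefore at most a constant $K$. Any test between $f_0$ and $f_1$ then has maximal error probability at least $e^{-K}/4$ [15, Th. 2.2]. This proves the last assertion. $\square$

### Proof of Proposition 3.4

Let $\chi_i$ be a smooth cutoff, supported in $]0,1[$, which equals $1$ near the closure of $U_i$ and vanishes near the other singularities. For large $n$, the intensities of $f$ and of $\chi_if$ coincide on $U_i$. Near $x_i$, the function $f-f_i$ is $C^r$, so its wavelet transform is $O(s^{r+1/2})$. Thus $\chi_if$ satisfies Assumptions 3.1 and 3.3 and condition (3.2), with new constants. If all the $f_j$ are cusp signals, so is $\chi_if$.

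Apply (A.3) to each $f_j$. On $\Omega_n$, the set $\{\hat G_1>0\}$ then lies within $n^{-c}$ of $\{x_1,\dots,x_J\}$.

(i) Here $\beta=r-\alpha_i>1$. For the signal $\chi_if$, (A.7) and Lemma 2 give
$$E\Big[\mathbf 1_{\Omega_n}\int\hat G_1\Big]\le Kn^\eta\int_{cs_*}^{s_\rho}\sum_{l\in\mathbb Z}u_{s,l}^{-\beta}\,ds\le Kn^\eta s_*^{1-\beta}$$
for every $\eta>0$. Lemma 3 with $\gamma=0$ gives the lower bound $cs_*^{1-\beta}$. The last claim holds because $(r-1-\alpha)/(2\alpha+1)$ is strictly decreasing in $\alpha$.

(ii) On $\Omega_n$, Lemma 3 provides an island near each $x_i$. All islands lie within $n^{-c}$ of the singular points, so the cutting rule produces exactly $J$ parts. Since $r-\alpha_i>1$ and $q>r+1/2$, we have $\Delta>0$ for each singularity. Proposition 3.2, applied to $\chi_if$, gives the rate. $\square$
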